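# Lower Bounds on the Number of Projection Sweeps in Utility-Based Bandwidth Allocation Problems with Operational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed point algorithms for proportionally fair bandwidth allocation handle the capacity constraints by a *sweep*, which projects onto the half-space of each link in a fixed order. We prove worst-case lower bounds for all algorithms that have no other access to the links. There are $S$ equally weighted sources, the optimal rates are known within a factor of two, and accuracy is measured by the relative root-mean-square error.

A small constant error requires $\Omega(S)$ sweeps, even for randomized algorithms. Error $\varepsilon$ requires $\Omega(S\log(1/\varepsilon)/\log S)$ sweeps. This holds for $\varepsilon$ down to exponentially small in $S$ for randomized algorithms, and down to doubly exponentially small for deterministic ones. If the operational constraint is absent or only limits rates, the first bound is tight and the second is tight within a factor $O(\log S)$. A deterministic exact solution requires $\Omega(L)$ sweeps, where the number $L$ of links may range from $4S$ to an exponential in $S$.

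Finally, suppose that all optimal rates lie in $[1,2]$. Under one upper limit on throughput, a constant error can be reached in a number of sweeps independent of the network. Under one lower limit, $\Omega(S)$ sweeps can be necessary.

**Keywords:** bandwidth allocation, proportional fairness, fixed point optimization algorithm, operational constraint, oracle complexity

**MSC:** 90C25, 90C60, 47H09

## 1. Introduction

### 1.1. Background

Consider a network with $S$ sources and $L$ links. Link $l$ is used by a nonempty set $A_l$ of sources and has capacity $c_l>0$. Put

$$C_l:=\Big\{x\in\mathbb R^S:\sum_{s\in A_l}x_s\le c_l\Big\},\qquad C:=\mathbb R^S_+\cap\bigcap_{l=1}^L C_l .$$

The policy of the network operator is described by $C_{\rm op}:=\{x:\mathcal P(x)\le p\}$, where $\mathcal P:\mathbb R^S\to\mathbb R$ is convex. The proportionally fair allocation [8] with equal weights solves the problem

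$$\text{maximize }\ \mathcal U(x):=\sum_{s=1}^S\log x_s\quad\text{subject to }x\in C\cap C_{\rm op}.\tag{1}$$

### 1.2. Fixed point algorithms and sweeps

Iiduka [5] represented $C$ as the fixed point set of the nonexpansive mapping

$$T_{\rm proj}:=P_{\mathbb R^S_+}P_{C_1}P_{C_2}\cdots P_{C_L},\tag{2}$$

where $P_D$ is the metric projection onto $D$. He represented $C_{\rm op}$ by a subgradient projection $Q_{\rm sp}$, and proved convergence of an algorithm for smooth, strongly convex minimization over two such fixed point sets [5, Theorem 3.1].

We call one evaluation of $T_{\rm proj}$ a *sweep*. A link is *active* in a sweep if its projection moves the current point. Iiduka's algorithm uses one sweep per iteration. So do the hybrid steepest descent method [15] and its conjugate gradient variant [6] when they are applied to (2).

The theorem in [5] gives no rate. Since a sweep inspects every link, one might hope that a suitable acceleration would need only a few sweeps, even on a large network.

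### 1.3. Main problem and objective

We study this question in a model that permits arbitrary acceleration, memory and computation.

**Problem 1.1.** *Assume the following.*

- (A1) *Problem (1) has a solution $x^\star$. The algorithm is given $S$, $\mathcal P$, $p$, an upper bound on the number of links, and a positive vector $r$ with $r\le x^\star\le 2r$.*
- (A2) *The algorithm learns about the links only by requesting sweeps at points $x\in\mathbb R^S$ of its choice. A sweep reports $T_{\rm proj}(x)$ and the pairs $(A_l,c_l)$ of the active links, in the order in which they acted.*

*Using as few sweeps as possible, find $x\in\mathbb R^S$ with*

$$\operatorname{err}(x):=\bigg(\frac1S\sum_{s=1}^S\Big(\frac{x_s}{x^\star_s}-1\Big)^2\bigg)^{1/2}\le\varepsilon .$$

As in (2), the order of the links is part of the instance. The output need not be feasible. Giving the algorithm the vector $r$ and the active links only strengthens a lower bound.

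### 1.4. Related work and contributions

Nemirovski and Yudin [12] determined the oracle complexity of general convex optimization, which has order $S\log(1/\varepsilon)$ at high accuracy. Braun, Guzmán and Pokutta [1] gave an information-theoretic treatment that covers randomized algorithms. For general nonexpansive mappings, Park and Ryu [14] found the optimal dimension-free residual rate. The recent preprint [16] proves a randomized lower bound $\Omega(S\log(1/\varepsilon)/\log S)$ for finding approximate fixed points, when the dimension is small compared with a power of $1/\varepsilon$. Lower bounds for max-min fair flow control, in a different model, appear in [3].

These results do not apply to (2). Its link normals are 0–1 vectors, and the product of its link projections reaches one of its own fixed points in a single evaluation (Lemma 2.1). Moreover, a separation oracle may withhold violated constraints, whereas a sweep enforces every link. To our knowledge, no lower bound was known for Problem 1.1.

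We prove the following.

1. Randomized algorithms need $\Omega(S)$ sweeps for a small constant error, and $\Omega(S)$ more for each further factor $S^{-3}$, up to a total of order $S^2$ (Theorem 3.1).
2. For deterministic algorithms, this dependence on the accuracy persists for exponentially many sweeps. An exact solution needs a number of sweeps proportional to the number of links, even when that number is exponential in $S$ (Theorem 3.2).
3. When all optimal rates lie in $[1,2]$, reversing one linear operational inequality changes the cost of a constant error from $O(1)$ to $\Omega(S)$ sweeps (Theorem 4.1).

The ideas of a resisting oracle and of revealing a solution digit by digit come from [12, 1]. The new ingredients are two constructions in which the projections onto a few links conceal all later links.

Section 2 collects preliminaries. Section 3 states and proves the lower bounds. Section 4 compares them with upper bounds and treats the direction of the operational constraint. Section 5 concludes.

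## 2. Mathematical Preliminaries

From now on, links are listed in the order in which they are applied. We write $\mathbf 1$ for the all-ones vector and $\tau(B):=\sum_{j\in B}\tau_j$. Logarithms are natural.

### 2.1. Networks that encode a vector

**Lemma 2.1.** *A link constraint that holds at some moment of a sweep continues to hold through all remaining link projections. In particular, all link constraints hold just before $P_{\mathbb R^S_+}$ is applied.*

*Proof.* A link projection never increases a coordinate. □

Deleting inactive links does not change the report of a sweep.

Write $S=n+K$. Call the sources $1,\dots,n$ *short*, and let $\mathcal K$ be the set of the other $K$ sources, called *long*. For a parameter $t>0$, use the coordinates

$$u_s:=2-x_s\quad(s\le n),\qquad \tau_j:=t-x_j\quad(j\in\mathcal K).$$

Each of our networks begins with the $S$ *access links* $x_s\le2$ and $x_j\le t$. After these have been applied, $u\ge0$ and $\tau\ge0$.

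For a short source $s$, a set $B\subset\mathcal K$ and a number $b\le1$, let $[s,B,b]$ be the link used by $\{s\}\cup B$ with capacity $2+|B|t-b>0$. Its constraint is

$$u_s+\tau(B)\ge b .$$

If this is violated by $v>0$, the projection adds $v/(|B|+1)$ to $u_s$ and to each $\tau_j$ with $j\in B$.

A network *encodes* $z\in[0,1]^n$ if it consists of the access links followed by links $[s,B,b]$ with $b\le z_s$, and contains $[s,\mathcal K,z_s]$ for every $s$. We use such networks in two settings.

- (S1) There is no operational constraint, and $t=1/n$.
- (S2) The operational constraint is the throughput guarantee $\sum_{j\in\mathcal K}x_j\ge K$, and $t=1$.

**Lemma 2.2.** *In either setting, a network that encodes $z$ has $x^\star=(2\cdot\mathbf 1-z,\ t\mathbf 1)$. Hence (A1) holds with $r=(\mathbf 1,t\mathbf 1)$, and every $x$ satisfies*

$$\operatorname{err}(x)^2\ge\frac1{4S}\sum_{s=1}^n(u_s-z_s)^2.\tag{3}$$

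*Proof.* The stated point is feasible, and its short rates lie in $[1,2]$. Every feasible $x$ has $\tau\ge0$ and $z_s-u_s\le\tau(\mathcal K)$. Therefore

$$\langle\nabla\mathcal U(x^\star),x-x^\star\rangle=\sum_{s=1}^n\frac{z_s-u_s}{x^\star_s}-\frac{\tau(\mathcal K)}t\le\Big(n-\frac1t\Big)\tau(\mathcal K).$$

The first factor on the right vanishes in (S1), and the second vanishes in (S2). Strict concavity gives optimality and uniqueness. Inequality (3) follows from $x^\star_s\le2$. □

### 2.2. Distances in the discrete cube

We use the bounded differences inequality [10]. If $f:\{0,1\}^m\to\mathbb R$ changes by at most $1$ when one coordinate changes, then under the uniform measure each of the events $f-\mathbb Ef\ge a$ and $f-\mathbb Ef\le-a$ has probability at most $e^{-2a^2/m}$, for $a\ge0$.

Let $d_H$ denote the Hamming distance. Part (ii) below is a weak form of Kleitman's theorem [9].

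**Lemma 2.3.** *Let $\rho:=e^{-m/200}$.*

(i) *At most $\rho2^m$ points of $\{0,1\}^m$ have distance greater than $0.55m$ from a given point.*

(ii) *Every set $\mathcal G\subset\{0,1\}^m$ with $|\mathcal G|\ge\rho2^m$ contains two points at distance at least $0.9m$.*

*Proof.* For (i), take $f$ to be the distance from the given point and $a=m/20$.

For (ii), take $f:=d_H(\cdot,\mathcal G)$. Then $\rho\le\Pr(f=0)\le e^{-2(\mathbb Ef)^2/m}$, so $\mathbb Ef\le m/20$. Hence some antipodal pair $\sigma,\bar\sigma$ has $f(\sigma)+f(\bar\sigma)\le m/10$. Their nearest points in $\mathcal G$ are at distance at least $0.9m$. □

## 3. Lower Bounds for Problem 1.1

The three results of this section hold in each of the settings (S1) and (S2).

**Theorem 3.1.** *Let $S\ge400$, and let $J$ be an integer with $1\le J\le S/4$. For every randomized algorithm that uses at most $SJ/2100$ sweeps, there is a network with at most $S^{J+1}$ links on which, with probability at least $3/4$, its output satisfies*

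$$\operatorname{err}(x)>\frac1{250}\,S^{-3(J-1)} .$$

**Theorem 3.2.** *Let $S\ge400$, and let $N$ be an integer with $0\le N\le e^{S/800}/5$. For every deterministic algorithm that uses at most $N$ sweeps, there is a network with at most $2(S+N)$ links on which its output satisfies*

$$\operatorname{err}(x)\ge\frac18\,S^{-6N/S}.$$

For $J=1$, the network in Theorem 3.1 is a line together with access links. The long sources traverse the whole line, and each short source traverses its own segment. The proof uses redundant links in a particular order. The next result shows that removing them and reshuffling the shared links costs at most a logarithm in the lower bound.

**Proposition 3.1.** *Let $S\ge400$ and $n=\lfloor S/2\rfloor$. Consider networks that consist only of the access links and the links $[s,\mathcal K,z_s]$, $s\le n$. Suppose that every sweep applies the access links first and then the other links in a fresh, uniformly random order. Every randomized algorithm that uses at most $S/(250\log S)$ sweeps has $\operatorname{err}(x)>1/250$ with probability at least $3/4$ on one of these networks.*

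It is instructive to compare these bounds with a method that reads the loads of all links. Without an operational constraint, the method of Criado, Martínez-Rubio and Pokutta [2] reaches utility gap $\eta S$ in $\widetilde O(1/\eta)$ passes over the routing matrix. The notation hides logarithms of $S$, $L$ and $1/\eta$. By (8) below, that method reaches any constant error on our line networks in setting (S1) with polylogarithmically many passes. Every method based on (2), including Algorithm 3.1 of [5], needs $\Omega(S)$ passes on these networks in the worst case.

### 3.1. Proof of Theorem 3.1

Put $n:=\lfloor S/2\rfloor$, $K:=S-n$ and $M:=nJ$. For $1\le k\le J$, define

$$m_k:=K-J+k,\qquad \delta_k:=\frac1{2M}(4KM)^{1-k}.$$

Then $K/2\le m_k\le K$ and $m_J=K$.

Take independent bits $\beta_{s,k,i}$ for $s\le n$, $k\le J$ and $1\le i\le M$, each equal to $1$ with probability $1/M$. Put $\beta_{s,k,0}:=1$. The *digit* $\xi_{s,k}$ is the largest $i$ with $\beta_{s,k,i}=1$. Define

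$$z_{s,0}:=0,\qquad z_{s,k}:=z_{s,k-1}+\xi_{s,k}\delta_k,\qquad z_s:=z_{s,J}.$$

Summing a geometric series gives $0\le z_s\le1$ and

$$z_s-z_{s,k}\le\frac{\delta_k}{2K}\qquad(1\le k\le J).\tag{4}$$

After the access links, the network has *phases* $k=1,\dots,J$. Phase $k$ has *rounds* $i=M-1,M-2,\dots,0$. Round $i$ consists of the links

$$[s,\,B,\,z_{s,k}-i\delta_k]\qquad(s\le n,\ B\subset\mathcal K,\ |B|=m_k),$$

in a fixed order of the pairs $(s,B)$. This network encodes $z$. It has at most $S+n^2J(K+1)^{J-1}\le S^{J+1}$ links.

Let $g_k(\tau)$ be the sum of the $m_k$ smallest entries of $\tau$. If a sweep enters phase $k$ at the point $(u,\tau)$, put

$$v_s:=z_{s,k}-u_s-g_k(\tau),\qquad v:=\max_{s\le n}v_s .$$

We first determine which links can be active.

**Lemma 3.1.**

(i) *If $v_s\le-\delta_k$, all links of source $s$ in phases $k,\dots,J$ are already satisfied at $(u,\tau)$.*

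(ii) *If $v\ge\delta_k$, no link of a later phase is active. Moreover, every short source with an active link in phase $k$ satisfies $v_s>v-(8J+1)\delta_k$.*

*Proof.* Each link $[s,B,b]$ in (i) has $\tau(B)\ge g_k(\tau)$. By (4), it also has $b\le z_{s,k}+\delta_k$. This proves (i).

For (ii), note first that

$$v\le M\delta_k.\tag{5}$$

For $k=1$ this follows from $u,\tau\ge0$. For $k>1$, the preceding phase gives $u_s+g_{k-1}(\tau)\ge z_{s,k-1}$, and $g_k(\tau)\ge g_{k-1}(\tau)$.

We next bound the movement of the short sources in phase $k$. Each active projection adds some $\lambda>0$ to one entry of $u$ and to $m_k$ entries of $\tau$. Let $\Lambda$ be the sum of these numbers $\lambda$, and let $D$ be the increase of $\tau$ since the start of the phase.

Just after an active projection onto $[s,B,b]$, that link is tight. Hence

$$D(B)\le z_{s,k}-u_s-\tau(B)\le v.$$

This projection increased $\|D\|^2$ by $2\lambda D(B)-m_k\lambda^2\le2\lambda v$. At the end of the phase, the entries of $D$ sum to $m_k\Lambda$. The Cauchy–Schwarz inequality gives $(m_k\Lambda)^2/K\le\|D\|^2\le2v\Lambda$. Using (5) and $M\le KJ$, we obtain

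$$\Lambda\le\frac{8v}K\le\min\Big\{8J\delta_k,\ \frac v2\Big\}.\tag{6}$$

Choose $s^*$ with $v_{s^*}=v$. Suppose that a link of source $s$ is active in round $i$, and let $\tau'$ be the long coordinates just before it acts. Then

$$z_{s,k}-i\delta_k>u_s+g_k(\tau').$$

By the preceding round, or by (5) if $i=M-1$,

$$u_{s^*}+\Lambda+g_k(\tau')\ge z_{s^*,k}-(i+1)\delta_k.$$

These two inequalities give $v_s>v-\delta_k-\Lambda\ge v-(8J+1)\delta_k$.

Finally, let $(u'',\tau'')$ be the point at the end of the phase. Round $0$ gives $u''_s+g_k(\tau'')\ge z_{s,k}$ for every $s$. Taking $s=s^*$ and using (6), we find $g_k(\tau'')\ge v-\Lambda\ge\delta_k/2$.

If $|B|>m_k$, then $\tau''(B)\ge(1+1/m_k)g_k(\tau'')$. Therefore (4) yields

$$u''_s+\tau''(B)\ge z_{s,k}+\frac{\delta_k}{2K}\ge z_s .$$

All links of later phases are thus satisfied. □

We now simulate the sweeps while looking at few bits. A *reader* is an adaptive, possibly randomized procedure that reads bits one at a time, remembers them, and obeys two rules.

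- The bits of a digit are read in the order $i=M,M-1,\dots,1$, stopping at the first $1$. The digit is *determined* once a $1$ has been read or all $M$ bits have been read.
- No bit of $\xi_{s,k}$ is read until $\xi_{s,1},\dots,\xi_{s,k-1}$ are determined.

Given the past, a newly read bit equals $1$ with probability $1/M$. Consequently, for any class of reads whose membership is decided before the bit is seen,

$$\mathbb E[\text{number of ones read}]=\frac1M\,\mathbb E[\text{number of bits read}].\tag{7}$$

The *score* of a digit is the number of its bits read divided by $M$, plus the number of ones read among them. A determined digit has score at least $1$.

**Lemma 3.2.** *A reader can produce the reports of $N$ adaptively requested sweeps with expected total score at most $24N$.*

*Proof.* To answer a request, the reader applies the access links and declares all short sources *live*. At the start of phase $k$, it maintains three properties:

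- It knows the current point $(u,\tau)$.
- The first $k-1$ digits of every live source are determined.
- All remaining links of the other short sources are satisfied. In particular, those sources have $v_s\le0$.

For a live source $s$ and $0\le i\le M$, give the pair $(s,i)$ the *level*

$$z_{s,k-1}+i\delta_k-u_s-g_k(\tau).$$

The reader examines the bits $\beta_{s,k,i}$ in decreasing order of level, reading those it does not yet know. It skips the remaining pairs of a source once it meets a $1$ for that source. This first $1$ has level $v_s$. The phase is handled as follows.

*Step 1.* Examine the levels that are at least $\delta_k$ until a $1$ is met. If one is met, its level is $v$; go to Step 2. Otherwise go to Step 3.

*Step 2.* Continue through all levels greater than $v-(8J+1)\delta_k$. By Lemma 3.1(ii), every link that can still be active is now known. Complete the sweep and report it.

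*Step 3.* Continue through all levels greater than $-\delta_k$. A source for which no $1$ was met has $v_s\le-\delta_k$, and it ceases to be live by Lemma 3.1(i). Run phase $k$ with the links of the live sources, which are now known. Proceed to the next phase, or report the sweep if $k=J$.

During one request, all executions of Step 1 together read at most one $1$. By (7), they read at most $M$ bits in expectation.

The levels of a source are spaced by $\delta_k$. Hence Step 2 reads at most $n(8J+1)\le9M$ bits, and all executions of Step 3 read at most $2nJ=2M$ bits. A request therefore reads at most $12M$ bits in expectation. By (7), it adds at most $24$ to the expected total score. □

**Lemma 3.3.** *If the reports received by an algorithm are produced by a reader with expected total score at most $nJ/40$, then its output has $\operatorname{err}(x)>S^{-3(J-1)}/250$ with probability at least $3/4$.*

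*Proof.* Call a short source *open* if its last digit has final score at most $1/2$. For any other short source, a bit of the last digit has been read, so its first $J-1$ digits are determined. Its digits then have total score greater than $J-1/2\ge J/2$. By Markov's inequality, at least $n/2$ sources are open with probability at least $0.9$.

Condition on the internal randomness of the algorithm and the reader, on the bits read, and on all bits with $k<J$. This fixes the output and the set of open sources. The unread bits of the last digits remain independent and keep their original law. For an open source, no $1$ of its last digit has been read, and the bits with $i\le\lceil M/2\rceil$ are unread.

Fix an open source $s$ and an open interval of length $M/4$.

- If the interval does not contain $0$, it contains $\xi_{s,J}$ with probability at most $1/4+1/M$.
- If it contains $0$, then it can contain $\xi_{s,J}$ only when all bits with $M/4\le i\le\lceil M/2\rceil$ vanish. This has probability at most $e^{-1/4}$.

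Both bounds are below $4/5$. Hence, independently for each open source, the output satisfies $|u_s-z_s|\ge M\delta_J/8$ with probability at least $1/5$.

Suppose that at least $n/2$ sources are open. By Chernoff's bound, at least $n/20$ of them satisfy this inequality, except with probability at most $e^{-n/80}<0.1$. In that case (3) gives

$$\operatorname{err}(x)\ge\Big(\frac n{80S}\Big)^{1/2}\frac{(4KM)^{1-J}}{16}>\frac{S^{-3(J-1)}}{250},$$

because $S\le2.005n$ and $4KM\le S^3$. □

*Proof of Theorem 3.1.* If $N\le SJ/2100$, then $24N\le nJ/40$. Lemmas 3.2 and 3.3 give the conclusion for the random network. It follows for at least one of the finitely many values of the bits. □

### 3.2. Proof of Proposition 3.1

*Proof.* Use the same random vector $z$ with $J=1$. Thus $M=n$, $\delta_1=1/(2n)$ and $z_s\le1/2$.

In a given sweep, let $w_s:=z_s-u_s\le1/2$, evaluated after the access links. Let $\theta\ge0$ denote the running value of $\tau(\mathcal K)$. The link of source $s$ is active exactly when $w_s>\theta$. In that case it replaces $\theta$ by

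$$w_s-\frac{w_s-\theta}{K+1}>w_s-\delta_1 .$$

Hence $\theta+\delta_1$ always exceeds $w_s$ for every source already visited.

On reaching source $s$, the reader examines the bits with $i\delta_1-u_s>\theta$ in decreasing order until it meets a $1$. This determines the action of the link.

A $1$ with $i\delta_1-u_s>\theta+\delta_1$ makes $w_s$ larger than all its predecessors. The order is uniform and independent of $w$, so this happens at most $\sum_{i\le n}1/i\le1+\log n$ times in expectation. At most one other bit per source is examined. By (7), these other bits contribute at most $n/M=1$ newly read ones in expectation.

Using (7) again, the expected total score after $N$ sweeps is at most $2(2+\log n)N$. This is at most $n/40$ when $N\le S/(250\log S)$. Lemma 3.3 and averaging over $z$ complete the proof. □

### 3.3. Proof of Theorem 3.2

The preceding construction conceals later phases by giving their links more long sources, so it has at most $K$ phases. We now use exponentially many sets of equal size.

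Put $m:=\lfloor S/4\rfloor\ge100$, $K:=3m$, $n:=S-K$ and $\rho:=e^{-m/200}$. Divide the long sources into a block of size $m$ and $m$ pairs. For $\sigma\in\{0,1\}^m$, let $B_\sigma$ consist of the block and member $\sigma_i$ of the $i$th pair, for each $i$. Then

$$|B_\sigma|=2m,\qquad |B_\sigma\cap B_{\sigma'}|=2m-d_H(\sigma,\sigma').$$

The next lemma shows that two suitable projections raise $\tau(B_\sigma)$, for almost every $\sigma$, by more than the violation of the first link.

**Lemma 3.4.** *Suppose that $d_H(\sigma^1,\sigma^2)\ge0.9m$, that $\tau(B_{\sigma^2})\le\tau(B_{\sigma^1})$, and that $v:=b-u_s-\tau(B_{\sigma^1})>0$. Apply $[s,B_{\sigma^1},b]$ and then $[s,B_{\sigma^2},b]$ to $(u,\tau)$. For every $\sigma$ within distance $0.55m$ of both $\sigma^1$ and $\sigma^2$, the sum $\tau(B_\sigma)$ increases by at least $1.04v$.*

*Proof.* The first projection adds $\lambda_1=v/(2m+1)$ to each of its coordinates. The second link is then violated by at least

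$$v-\lambda_1\big(1+2m-d_H(\sigma^1,\sigma^2)\big)\ge0.9m\lambda_1 .$$

Its increment is therefore $\lambda_2\ge0.9m\lambda_1/(2m+1)$. The set $B_\sigma$ shares at least $1.45m$ sources with each of the two links. Thus $\tau(B_\sigma)$ increases by at least

$$1.45m(\lambda_1+\lambda_2)\ge\frac{1.45m}{2m+1}\Big(1+\frac{0.9m}{2m+1}\Big)v\ge1.04v,$$

where the last inequality uses $m\ge100$. □

*Proof of Theorem 3.2.* We build the network while answering the requests. We maintain a list of links, a family $\mathcal F\subset\{0,1\}^m$, and intervals $[a_s,b_s]$ of lengths $h_s>0$. Initially the list consists of the access links, $\mathcal F$ is the whole cube, and every interval is $[0,1]$. The family and the intervals only shrink.

We preserve two invariants.

- (I1) Every link $[s,B,b]$ in the list has $b\le a_s$.
- (I2) For each sweep already reported, the point $(u,\tau)$ reached after its link projections satisfies $u_s+\tau(B_\sigma)\ge b_s$ for all $s\le n$ and $\sigma\in\mathcal F$.

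By (I2), appending a link $[s,B,b]$ changes no earlier report, provided that $b\le b_s$ and $B\supset B_\sigma$ for some $\sigma\in\mathcal F$.

*Answering a request.* Apply the current list to the requested point, obtaining $(u,\tau)$. Let $\mathcal G$ consist of $\lceil\rho2^m\rceil$ members of $\mathcal F$ with the smallest values of $\tau(B_\sigma)$. By Lemma 2.3(ii), choose $\sigma^1,\sigma^2\in\mathcal G$ at distance at least $0.9m$. Label them so that

$$\tau(B_{\sigma^2})\le\tau(B_{\sigma^1})=:q .$$

Let $\mathcal F'$ consist of the members of $\mathcal F\setminus\mathcal G$ within distance $0.55m$ of both points. Every $\sigma\in\mathcal F'$ has $\tau(B_\sigma)\ge q$.

By Lemma 2.3(i), fewer than $4\rho2^m$ members are lost in passing from $\mathcal F$ to $\mathcal F'$. Since $N\le e^{S/800}/5\le1/(4\rho)$, these choices are possible for all $N$ requests, and the final family is nonempty.

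Put $b'_s:=b_s-h_s/n$ and $w:=\max_s(b'_s-u_s)$. Let $s^*$ attain this maximum.

*Case 1: $w\le q$.* Append nothing, and replace every interval by $[a_s,b'_s]$. For $\sigma\in\mathcal F'$ we have $u_s+\tau(B_\sigma)\ge b'_s$ for all $s$.

*Case 2: $w>q$.* Put $\eta:=h_{s^*}/(26n)$ and $b:=b_{s^*}-\eta$. Append $[s^*,B_{\sigma^1},b]$ and then $[s^*,B_{\sigma^2},b]$. The violation $v:=b-u_{s^*}-q$ exceeds $25\eta$. By Lemma 3.4, the resulting long coordinates $\tau'$ satisfy

$$\tau'(B_\sigma)\ge q+1.04v\ge q+v+\eta=b_{s^*}-u_{s^*}\ge w\qquad(\sigma\in\mathcal F').$$

Replace the interval of $s^*$ by $[b,b_{s^*}]$, and every other interval by $[a_s,b'_s]$.

In either case, replace $\mathcal F$ by $\mathcal F'$ and report the sweep through the updated list. The inequalities above show that both invariants are preserved.

*Completing the network.* One request multiplies $\prod_sh_s$ by $(1-1/n)^n$ or by $(1-1/n)^{n-1}/(26n)$. Both factors are at least $1/(71n)$. When the algorithm stops, the arithmetic–geometric mean inequality therefore gives

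$$\frac1n\sum_{s=1}^nh_s^2\ge(71n)^{-2N/n}.$$

Let $z_s$ be an endpoint of $[a_s,b_s]$ farthest from the coordinate $u_s$ of the output. Append the links $[s,\mathcal K,z_s]$ for $s\le n$. By (I2), all reports remain valid. By (I1), the network encodes $z$. It has at most $S+2N+n\le2(S+N)$ links.

We have $|u_s-z_s|\ge h_s/2$, $n\ge S/4$ and $71n\le S^{3/2}$. Inequality (3) now yields

$$\operatorname{err}(x)^2\ge\frac n{16S}(71n)^{-2N/n}\ge\frac1{64}S^{-12N/S}.\qquad\square$$

## 4. Sharpness of the Bounds and the Role of Operational Constraints

### 4.1. Comparison with cutting plane methods

Call the operational constraint *rate-limiting* if $\mathcal P$ is nondecreasing in each coordinate on $\mathbb R^S_+$. This includes the absence of a constraint.

The following upper bounds come from two classical methods: the center of gravity method of Levin and Newman (see [12, 13]) and Kelley's method [7]. We check that they apply to Problem 1.1.

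**Proposition 4.1.**

(i) *Under a rate-limiting constraint, a deterministic algorithm finds a feasible point with error at most $\varepsilon\in(0,1]$ in $\lceil5S\log(4/\varepsilon)\rceil$ sweeps. It uses only the values of $T_{\rm proj}$ from the reports.*

(ii) *Under any operational constraint, a deterministic algorithm finds $x^\star$ in at most $L$ sweeps on networks with at most $L$ links.*

*Proof.* (i) Let $x$ be feasible with $0<x\le2r$, and put $y_s:=x_s/x^\star_s\in(0,2]$. Optimality of $x^\star$ gives $\sum_s(y_s-1)\le0$. Since $y-1-\log y\ge(y-1)^2/4$ on $(0,2]$, we obtain

$$\operatorname{err}(x)^2\le\frac4S\big(\mathcal U(x^\star)-\mathcal U(x)\big).\tag{8}$$

Start with the box $[0,2r]$. At each step, request a sweep at the centroid $x$ of the current body, and cut the body by a hyperplane through $x$.

- If $T_{\rm proj}(x)\ne x$, keep $\{y:\langle x-T_{\rm proj}(x),y-x\rangle\le0\}$. This contains $C$ by nonexpansivity.
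- If $x\in C\setminus C_{\rm op}$, use a subgradient of $\mathcal P$ to keep a half-space containing $C_{\rm op}$.
- Otherwise record $x$ and keep $\{y:\langle\nabla\mathcal U(x),y-x\rangle\ge0\}$.

By Grünbaum's theorem [4], a cut through the centroid retains at most the fraction $1-1/e$ of the volume.

Let $\eta:=\varepsilon^2/4$. The box $[e^{-\eta}x^\star,x^\star]$ is feasible and occupies at least the fraction $(\varepsilon/4)^{2S}$ of the initial volume. After the stated number of steps, one of its points $y$ has been removed. Only a cut of the third kind can remove it. By concavity, the point $x$ recorded at that step has $\mathcal U(x)\ge\mathcal U(y)\ge\mathcal U(x^\star)-\eta S$. Output the best recorded point and apply (8).

(ii) Maximize $\mathcal U$ over the points of $[r,2r]\cap C_{\rm op}$ that satisfy the links reported so far, and request a sweep at the maximizer. If no link is active, the maximizer is $x^\star$. Otherwise the first active link is new. After $L$ such sweeps, all links are known. □

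**Corollary 4.1.** *Consider Problem 1.1 with rate-limiting constraints and sufficiently large $S$. Require randomized algorithms to succeed with probability at least $1/2$.*

(i) *For each fixed $\varepsilon\in(0,1/250]$, the optimal number of sweeps is $\Theta(S)$, with or without randomization.*

(ii) *Let $\varepsilon\le1/250$. The optimal number is $O(S\log(1/\varepsilon))$. It is $\Omega(S\log(1/\varepsilon)/\log S)$ for randomized algorithms if $\varepsilon\ge S^{-S/2}$, and for deterministic algorithms if $\varepsilon\ge\exp(-e^{S/1000})$.*

(iii) *If $4S\le L\le e^{S/800}/5$, the optimal number for a deterministic exact solution on networks with at most $L$ links lies between $L/4$ and $L$.*

*Proof.* The upper bounds follow from Proposition 4.1. For the lower bounds, use setting (S1).

For (i), take $J=1$ in Theorem 3.1. For (ii), take

$$J=1+\Big\lfloor\frac{\log(1/(250\varepsilon))}{3\log S}\Big\rfloor,\qquad N=\Big\lfloor\frac{S\log(1/(16\varepsilon))}{6\log S}\Big\rfloor$$

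in Theorems 3.1 and 3.2, respectively. For (iii), take $N=\lfloor L/4\rfloor$ in Theorem 3.2. □

### 4.2. Throughput limits and throughput guarantees

In setting (S1), the long sources have small optimal rates. We now assume $r=\mathbf 1$, so that all optimal rates lie in $[1,2]$.

Consider a limit $C_{\rm op}=\{x:\langle\omega,x\rangle\le p\}$ with $\omega\in\mathbb R^S_+$. Here $Q_{\rm sp}=P_{C_{\rm op}}$. We use the following variant of the hybrid steepest descent method.

**Algorithm 4.1.**

*Step 0.* Put $T:=T_{\rm proj}Q_{\rm sp}$, $x^0:=\mathbf 1$ and $k:=0$.

*Step 1.* With $\alpha_k:=4/(k+2)$, compute

$$x^{k+1}:=P_{[1,2]^S}\Big(\tfrac12\big(x^k+T(x^k)\big)+\alpha_k\nabla\mathcal U(x^k)\Big).$$

Increase $k$ by one and repeat Step 1.

**Theorem 4.1.** *Consider Problem 1.1 with $r=\mathbf 1$.*

(i) *If $C_{\rm op}=\{x:\langle\omega,x\rangle\le p\}$ with $\omega\ge0$, then Algorithm 4.1 satisfies $\operatorname{err}(x^N)\le17/\sqrt N$ on every network, for all $N\ge1$.*

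(ii) *For every $S\ge400$, there are $\omega\in\{0,1\}^S$ and $p$ with the following property. If $C_{\rm op}=\{x:\langle\omega,x\rangle\ge p\}$, every randomized algorithm needs more than $S/2100$ sweeps in the worst case to reach error $1/250$ with probability $1/2$.*

*Proof.* Part (ii) is Theorem 3.1 with $J=1$ in setting (S2).

For (i), we first prove an error bound that does not depend on the links. Let $x\in[1,2]^S$, and let $y$ be the point reached in the evaluation of $T(x)$ just before $P_{\mathbb R^S_+}$. Since $\omega\ge0$, the argument of Lemma 2.1 gives $y\in C_{\rm op}\cap\bigcap_lC_l$ and $d:=x-y\ge0$. The residual $\zeta:=x-T(x)$ has entries $\zeta_s=\min\{d_s,x_s\}$.

The point $\mathbf 1\le x^\star$ is feasible, so $\|y-\mathbf 1\|\le\|x-\mathbf 1\|$. Expanding gives

$$\|d\|^2\le2\langle d,x-\mathbf 1\rangle\le2\|d\|_1.$$

Also $\zeta_s\ge\min\{d_s,1\}\ge d_s-d_s^2/4$. Summing over $s$ yields $\|\zeta\|_1\ge\|d\|_1/2$.

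Because $x^\star>0$, a short segment from $x^\star$ toward $y$ is feasible. Hence $\langle\nabla\mathcal U(x^\star),y-x^\star\rangle\le0$, and

$$\langle\nabla\mathcal U(x^\star),x-x^\star\rangle\le\|d\|_1\le2\sqrt S\,\|\zeta\|.\tag{9}$$

The remaining argument is the usual one for projection steps under an error bound; compare [11]. Take $x=x^k$, and put $\Delta_k:=x^k-x^\star$ and $g:=\nabla\mathcal U(x^k)$. We have

$$\langle\zeta,\Delta_k\rangle\ge\tfrac12\|\zeta\|^2,\qquad \langle g-\nabla\mathcal U(x^\star),\Delta_k\rangle\le-\tfrac14\|\Delta_k\|^2,\qquad \|\tfrac12\zeta-\alpha_kg\|^2\le\tfrac14\|\zeta\|^2+\alpha_k^2S .$$

The first inequality follows from nonexpansivity of $T$, the second from $x^k,x^\star\in[1,2]^S$, and the third from $\zeta\ge0$ and $0\le g\le\mathbf 1$. Together with (9), they give

$$\begin{aligned}\|\Delta_{k+1}\|^2&\le\Big(1-\frac{\alpha_k}2\Big)\|\Delta_k\|^2-\frac14\|\zeta\|^2+4\alpha_k\sqrt S\,\|\zeta\|+\alpha_k^2S\\&\le\frac k{k+2}\|\Delta_k\|^2+\frac{272S}{(k+2)^2}.\end{aligned}$$

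Multiply by $(k+1)(k+2)$ and sum over $k<N$. We obtain $\|\Delta_N\|^2\le272S/(N+1)$. The claim follows from $\operatorname{err}(x^N)^2\le\|\Delta_N\|^2/S$. □

## 5. Conclusion

We have bounded the gain available from any acceleration of a bandwidth allocation algorithm that accesses the links only through $T_{\rm proj}$. Under rate-limiting constraints, a small constant error costs $\Theta(S)$ sweeps. A deterministic exact solution costs $\Theta(L)$ sweeps, with active links reported, in the range of Corollary 4.1(iii). When the optimal rates lie in $[1,2]$, a rate independent of the network is possible under a throughput limit and impossible in general under a throughput guarantee.

The lower bounds do not apply to methods that read the routing matrix directly, and the upper bounds in Proposition 4.1 count only sweeps. Two questions remain open: whether the factor $\log S$ in Corollary 4.1(ii) can be removed, and whether randomized exact solution can require substantially more than the $\Omega(S^2)$ sweeps given by Theorem 3.1.

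## References

[1] G. Braun, C. Guzmán, and S. Pokutta, Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory, IEEE Transactions on Information Theory, 63 (2017), pp. 4709–4724.

[2] F. Criado, D. Martínez-Rubio, and S. Pokutta, Fast algorithms for packing proportional fairness and its dual, Advances in Neural Information Processing Systems, 35 (2022).

[3] P. Fatourou, M. Mavronicolas, and P. Spirakis, Efficiency of oblivious versus nonoblivious schedulers for optimistic, rate-based flow control, SIAM Journal on Computing, 34 (2005).

[4] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific Journal of Mathematics, 10 (1960), pp. 1257–1261.

[5] H. Iiduka, Convex optimization over fixed point sets of quasi-nonexpansive and nonexpansive mappings in utility-based bandwidth allocation problems with operational constraints, Journal of Computational and Applied Mathematics, 282 (2015), pp. 225–236.

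[6] H. Iiduka and I. Yamada, A use of conjugate gradient direction for the convex optimization problem over the fixed point set of a nonexpansive mapping, SIAM Journal on Optimization, 19 (2009), pp. 1881–1893.

[7] J. E. Kelley, Jr., The cutting-plane method for solving convex programs, Journal of the Society for Industrial and Applied Mathematics, 8 (1960), pp. 703–712.

[8] F. P. Kelly, Charging and rate control for elastic traffic, European Transactions on Telecommunications, 8 (1997), pp. 33–37.

[9] D. J. Kleitman, On a combinatorial conjecture of Erdős, Journal of Combinatorial Theory, 1 (1966), pp. 209–214.

[10] C. McDiarmid, On the method of bounded differences, in Surveys in Combinatorics 1989, Cambridge University Press, 1989, pp. 148–188.

[11] A. Nedić, Random algorithms for convex minimization problems, Mathematical Programming, 129 (2011), pp. 225–253.

[12] A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

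[13] D. J. Newman, Location of the maximum on unimodal surfaces, Journal of the ACM, 12 (1965), pp. 395–398.

[14] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of the 39th International Conference on Machine Learning, 2022.

[15] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in Inherently Parallel Algorithms for Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473–504.

[16] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, preprint, arXiv:2612.31196, 2026.
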